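# Evolving Tasks with Limited Memory: A Distortion–Rate Law for the Effective Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When classification tasks evolve along a sequence, samples from other tasks increase the effective sample size (ESS) of each task. The methods of Álvarez, Mazuelas, and Lozano (2025) track each of $m$ feature expectations with its own gain, using memory linear in $m$. If the changes are correlated across features, a Kalman filter with a matrix gain can attain an ESS of order $\sqrt m$ times larger. This paper determines how much of that improvement is possible with $S$ bits of memory. For every spectrum of the changes, we prove matching lower and upper bounds given by the Gaussian distortion–rate function at $S/m$ bits. When memory is the limiting factor, even the leading constants match. For instance, if the changes have rank $r$, each additional $mr$ bits double the optimal ESS, until it reaches the order of the Kalman filter's. The lower bound covers arbitrary nonlinear learners, and the matching learner is not told the covariance of the changes. We also show that backward learning of a prescribed task avoids this limit. Under the same memory budget it can improve on forward learning by a factor of order $\sqrt m/\log m$.

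## 1 Introduction

Many supervised learning problems arrive as a sequence of classification tasks in which neighbors are similar. Under concept drift, for example, each task has to be learned from its predecessors (forward learning). In continual learning, later tasks can also be used to improve earlier ones (backward learning). The benefit of this transfer is measured by the effective sample size (ESS), the number of samples from the target task that would give the same accuracy.

Álvarez, Mazuelas, and Lozano (2025) treat these scenarios together by modeling the distributions as a random walk. Their classifiers are built from estimates of $m$ feature expectations. Each expectation is tracked with its own gain, which they call multidimensional adaptation. Forward learning then stores $O(m)$ numbers. For slowly changing tasks it achieves an ESS of order $\sqrt{n/d}$, where $n$ is the sample size and $d$ is the expected quadratic change of a feature.

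Features often change together, because a few factors drive all of them. A learner that knows the directions of change can average over many more tasks in all the other directions. However, those directions take memory to store. The room for improving multidimensional adaptation therefore depends on a tradeoff between ESS and memory.

**Related work:** The best single gain for a random walk goes back to Muth (1960), and the best matrix gain to Kalman (1960). Component-wise gains for evolving tasks are developed in Álvarez et al. (2022, 2023, 2025). A similar hierarchy of scalar, diagonal, and full matrices appears in adaptive optimization. There, Feinberg et al. (2023) interpolate between linear and quadratic memory using the space-optimal sketches of Ghashami et al. (2016).

The closest work on tracking with limited memory is Wen et al. (2025). Under a sufficient condition, they solve linear Gaussian prediction with a constraint on the retained information, also through reverse water-filling. Their agent knows the covariance matrices for free, and its capacity is spent on the current estimate. In the regime studied here the current estimate is cheap, and memory is spent on the directions of change.

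Memory lower bounds are also known for streaming linear prediction (Dagan et al., 2019), continual PAC learning (Chen et al., 2022), estimating a fixed mean (Wu et al., 2026), and reproducing an update of ridge regression (Jenkinson Alvarez, 2026). We know of no earlier characterization of the tracking error as a function of memory when the covariance of the changes is not built into the learner.

**Contributions:** This paper finds the optimal ESS of forward learning for all memory budgets above a nearly linear threshold.

- We prove a lower bound on the error of every learner with $S$ bits, for every spectrum of the changes.
- We give a learner that matches the bound without knowing the directions or the spectrum. The leading constant is sharp whenever the error is much larger than that of the Kalman filter.
- We show that the same law governs excess error probabilities on the family used for the lower bound.
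- We show that backward learning of a prescribed task attains the order of the Kalman error with nearly linear memory.

Section 2 sets up the problem. Sections 3 and 4 give the lower and upper bounds, and Section 5 combines them. Section 6 addresses backward learning, and Section 7 concludes. The main proofs are in the appendices.

## 2 Preliminaries

This section describes the tasks, the learners, and the two quantities that appear in the bounds.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. Logarithms are natural, and $\log_+=\max\{\log,0\}$. The letter $C$ denotes a sufficiently large universal constant.

### 2.1 Problem formulation

The tasks have distributions $p_0,\dots,p_k$ on $\mathcal X\times\mathcal Y$, with $p_0$ deterministic. Given the distributions, the sample sets $D_0,\dots,D_k$ are independent, and $D_j$ has $n$ i.i.d. samples from $p_j$. Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$, $m\ge2$, be a feature mapping. Its mean under $p_j$ is $\tau_j^\infty$, its average over $D_j$ is $\tau_j$, and the change between tasks is $w_j=\tau_j^\infty-\tau_{j-1}^\infty$.

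A *profile* is a list $q_1\ge\dots\ge q_r>0$ with $r\le m$. Given a profile and $M\ge1$, the law of the task sequence is *admissible* if the following hold.

1. The increments $p_j-p_{j-1}$ are independent and have mean zero. This is assumption (Evo-A) of Álvarez et al. (2025).
2. We have $\|\Phi\|_\infty\le M$, and the covariance of $\Phi$ under each $p_j$ is $\preceq I$.
3. There are vectors $a_i$ with $|a_i|^2\le q_i$ such that, for every $j$,
$$n\,\mathbb E\,w_jw_j^\top=Q:=\sum_{i=1}^r a_ia_i^\top,\qquad n^2\,\mathbb E|w_j|^4\le3\Big(\sum_iq_i\Big)^2 .$$

The third condition allows every $Q$ with nonzero eigenvalues $q_1,\dots,q_r$. For the *flat profile* $q_1=\dots=q_r=q$, it allows exactly the positive semidefinite matrices of rank at most $r$ and trace at most $rq$.

An *$S$-bit learner* keeps a state $Z_j\in\{0,1\}^S$ and computes
$$Z_j=f_j(Z_{j-1},D_j,\omega),\qquad \hat\tau_{j+1}=f'_j(Z_j,\omega).$$
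Here $\omega$ is an independent random seed, which is not charged to memory. The measurable maps $f_j,f'_j$ may depend on $\Phi$, $n$, $k$, $M$, and the profile, but not on $Q$. We define the error and the ESS by
$$\mathcal E=\frac nk\sum_{j=1}^k\mathbb E|\hat\tau_j-\tau_j^\infty|^2,\qquad \mathrm{ESS}=\frac{nm}{\mathcal E}.\tag{1}$$
With unit-variance features, an average of $\mathrm{ESS}$ samples from the target task has the same mean squared error (MSE) as the learner.

Definition (1) corresponds to concept drift, where the estimate precedes the target's samples. Using the same output to estimate the task just observed lowers its normalized MSE by exactly $\operatorname{tr}Q$.

### 2.2 Scalar, component-wise, and matrix gains

Consider one coordinate whose change has variance $x/n$. With unit feature variance, the forward recursion of Álvarez et al. (2025) reads
$$\hat\tau_{j+1}=\hat\tau_j+\eta_j(\tau_j-\hat\tau_j),\qquad s_{j+1}=\eta_j+x,\qquad \eta_{j+1}=\frac{s_{j+1}}{1+s_{j+1}},\qquad\eta_0=1.\tag{2}$$
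Its normalized MSE $s_j$ converges to
$$\alpha(x)=\tfrac12\big(x+\sqrt{x^2+4x}\big),\qquad\text{where}\quad \max\{x,\sqrt x\}\le\alpha(x)\le x+\sqrt x .$$

With identity feature covariance, the limiting errors of the best scalar, component-wise, and matrix gains are therefore
$$m\,\alpha(\operatorname{tr}Q/m)\ \ge\ \sum_i\alpha(Q_{ii})\ \ge\ \operatorname{tr}\alpha(Q).$$
The last is obtained by running (2) in an eigenbasis of $Q$. It is smaller by a factor of order $\sqrt m$ when $Q$ has rank one, constant diagonal, and trace at most one. Thus the linear optimality in Theorem 1 of Álvarez et al. (2025) should be understood component by component.

The largest value of $\operatorname{tr}\alpha(Q)$ allowed by the profile is
$$K=\sum_{i=1}^r\alpha(q_i).$$
This is the benchmark for unlimited memory.

### 2.3 The distortion–rate function

The effect of memory will be described by
$$\delta(R)=\min\Big\{\sum_iq_ie^{-2R_i}:R_i\ge0,\ \sum_iR_i=R\Big\},\qquad\text{evaluated at}\quad R=\frac{S\log2}{m}.$$
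This is the distortion–rate function of independent Gaussians with variances $q_i$ (Cover and Thomas, 2006). It is given by reverse water-filling: for a water level $\theta>0$,
$$R=\frac12\sum_i\log_+\frac{q_i}{\theta},\qquad\delta(R)=\sum_i\min\{q_i,\theta\}.\tag{3}$$

Throughout, $\varepsilon\in(0,1)$, $\Gamma=\max\{m,q_1,1/q_1,1/\varepsilon\}$, and $N=knM$. The results on the average error assume
$$k\ge\Gamma^C,\qquad S\ge C\varepsilon^{-3}m\log^2N.\tag{4}$$
The lower bounds also assume
$$n\ge k^C,\qquad M\ge4\sqrt{m\log n}.\tag{5}$$
Condition (5) is used only to realize a Gaussian state-space model by a random walk of probability distributions with bounded features. It does not restrict the product of sample size and quadratic change, which is fixed by the profile.

## 3 Limits on the effective sample size using forward learning

This section bounds the accuracy of every learner with $S$ bits.

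**Theorem 1.** *Assume (4) and (5). There is a feature mapping for binary classification such that every $S$-bit learner has, for some admissible sequence,*
$$\mathcal E\ \ge\ (1-\varepsilon)\max\Big\{K,\ \sqrt{m\,\delta(R)}\Big\}.$$
*This remains true if the initial state of the learner is an arbitrary function of $Q$.*

*Proof.* See Appendices B and C. ∎

For slow changes, $\sqrt{m\delta}$ is the optimal error when a total variance $\delta$ is spread evenly over all $m$ directions. So the learner can do no better than if each change were described to it at rate $S/m$ bits, with the undescribed part pointing in an unknown direction.

The proof has two steps. First, a Brascamp–Lieb inequality shows that a fresh change has large entropy given the state, whatever the state encodes. Second, a small tracking error over a block of tasks would make the observations in that block predictable, which their entropy forbids. The second step uses the link between causal estimation and information due to Duncan (1970). Entropy power arguments for other information constraints appear in Kostina and Hassibi (2019).

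## 4 Learning the directions of change with limited memory

This section gives a learner that attains the bound. It learns a basis that can be described with fewer than $S$ bits, and then runs recursion (2) in that basis.

Storing a few eigenvectors of $Q$ accurately wastes memory. Algorithm 1 instead stores many vectors, each only weakly correlated with the leading direction not yet accounted for. This follows the idea of successive refinement in source coding (Equitz and Cover, 1991; Venkataramanan et al., 2014). Leading directions are found by a noisy power method (Hardt and Price, 2014).

**Algorithm 1.** Fix a smallest set $\mathcal N\subset\mathbb R^m$ that has a point within distance $e^{-\varepsilon/2}$ of every point of the unit ball. Set $P_0=I$ and $T=\min\{m,\lfloor2(R-C_1\log N)/\varepsilon\rfloor\}$, where the universal constant $C_1$ accounts for working memory.

1. For $t=1,\dots,T$:
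   - Use new tasks to find a unit vector $u$ in the range of $P_{t-1}$ that nearly maximizes $u^\top Qu$.
   - Store the index of a point $z\in\mathcal N$ nearest to $u$, and discard $u$. The stored indices determine $v_t=P_{t-1}z/|P_{t-1}z|$ and $P_t=P_{t-1}-v_tv_t^\top$.
2. Complete $v_1,\dots,v_T$ to an orthonormal basis by a fixed rule. Use new tasks to estimate the $m$ numbers $v_i^\top Qv_i$.
3. On the remaining tasks, run (2) on each coordinate in this basis.

During steps 1 and 2, the learner outputs the most recent sample average.

**Theorem 2.** *Assume (4). Algorithm 1 can be implemented as a deterministic $S$-bit learner that depends on the profile only through $\Gamma$. For every feature mapping and every admissible sequence,*
$$\mathcal E\ \le\ (1+\varepsilon)\sqrt{m\,\delta(R)}+\frac{C}{\varepsilon}K .$$

*Proof.* See Appendix D. ∎

The memory bound holds at all times, including while the basis is being learned. Theorem 2 holds for every sample size $n\ge1$.

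## 5 Optimal effective sample sizes and error probabilities

This section combines the two bounds and relates them to classification errors.

### 5.1 Optimal effective sample sizes

Let $\mathcal E^*$ be the minimax error of $S$-bit learners over admissible sequences, for the least favorable feature mapping. Let $\mathrm{ESS}^*=nm/\mathcal E^*$.

**Corollary 3.** *Let $m\to\infty$ with $q_1,1/q_1,k,n,M$ bounded by fixed powers of $m$. Suppose that $k\ge\max\{m,q_1,1/q_1\}^C$, that (5) holds, and that $S/(m\log^2m)\to\infty$.*

*(a) We have $\mathcal E^*=\Theta\big(K+\sqrt{m\delta(R)}\big)$. If $K=o\big(\sqrt{m\delta(R)}\big)$, then*
$$\mathcal E^*=(1+o(1))\sqrt{m\,\delta(R)}.$$

*(b) For a flat profile with $q\le1$, let $d=rq/(mn)$ be the bound on the average expected quadratic change per feature. Then*
$$\mathrm{ESS}^*=\Theta\Big(\sqrt{n/d}\ \min\big\{2^{S/(mr)},\sqrt{m/r}\big\}\Big).$$
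*If $2^{S/(mr)}=o(\sqrt{m/r})$, then*
$$\mathrm{ESS}^*=(1+o(1))\,2^{S/(mr)}\sqrt{n/d}.$$

*(c) If $S\le m^2$, then $\mathcal E^*/K=O(m/\sqrt S)$ for every profile, and some profile attains this order.*

*Proof.* For (a), apply Theorems 1 and 2, first with $\varepsilon=1/2$ and then with $\varepsilon\to0$ slowly enough. For (b), substitute $\delta(R)=rq\,4^{-S/(mr)}$ and $r\sqrt q\le K\le2r\sqrt q$.

For (c), put $\theta=(\sum_i\sqrt{q_i}/R)^2$. The rates $\frac12\log_+(q_i/\theta)\le\sqrt{q_i/\theta}$ sum to at most $R$. Hence $\delta(R)\le\sum_i\sqrt{q_i\theta}\le K^2/R$, which gives the upper bound. By (b), the flat profile with $q=1$ and $r=\lceil S/m\rceil$ attains it. ∎

For changes of rank $r=o(m)$, the corollary gives three regimes.

| Memory | Optimal ESS |
|---|---|
| $S=o(mr)$ | $(1+o(1))\sqrt{n/d}$ |
| $2^{S/(mr)}=o(\sqrt{m/r})$ | $(1+o(1))\,2^{S/(mr)}\sqrt{n/d}$ |
| $S\ge\frac12mr\log_2(m/r)$ | $\Theta\big(\sqrt{m/r}\,\sqrt{n/d}\big)$ |

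In the first regime, the recursion of Álvarez et al. (2025) is minimax optimal including the constant, and so is a single scalar gain. After that, each $mr$ bits double the ESS until the order of the Kalman filter is reached.

### 5.2 Error probabilities

A classifier need not be built from an estimate of the mean vector. The next result shows that this freedom does not help on the sequences used for Theorem 1. The *excess error* of a rule is its error probability minus the Bayes error of the task.

**Theorem 4.** *Assume (4) and (5), and consider the family of admissible sequences constructed in Appendix C. There is $\chi>0$, depending only on $m$ and $n$, with the following properties.*

*(a) Every $S$-bit learner that outputs arbitrary classification rules has, on some sequence in the family, average expected excess error at least $(1-\varepsilon)\chi\max\{K,\sqrt{m\delta(R)}\}$.*

*(b) On every sequence in the family, estimates with error $\mathcal E$ yield linear rules with average expected excess error at most $(1+\varepsilon)\chi\mathcal E$.*

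*Proof.* See Appendix C. ∎

On this family, doubling the optimal ESS therefore halves the optimal excess error.

## 6 Effective sample sizes using backward learning

In the guarantees of Álvarez et al. (2025), backward learning roughly doubles the ESS of a task that has many predecessors. This section shows that the gain can be much larger when memory is limited. Here we take $\varepsilon=1/2$ in the definition of $\Gamma$.

**Theorem 5.** *Let the target index $j$ be known in advance, with $j\ge\Gamma^C$ and $k-j\ge\Gamma^C$.*

*(a) There is a learner with $Cm\log^2N$ bits that reads $D_j,\dots,D_k$ once, in order, and returns $\hat\tau$ such that, for every admissible sequence,*
$$n\,\mathbb E|\hat\tau-\tau_j^\infty|^2\le CK.$$

*(b) Assume (5), and take a flat profile with $q\le1$ and $r\ge C\log m$. For the feature mapping of Theorem 1, let $\hat\tau$ be computed from the state $Z_j$ of any learner with $S\le mr$ bits. Then, for some admissible sequence,*
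$$n\,\mathbb E|\hat\tau-\tau_j^\infty|^2\ge C^{-1}\sqrt{m/r}\;K.$$

*Proof.* See Appendix E for (a), and Appendices B and C for (b). ∎

Take $r=\lceil C\log^2N\rceil$ and $S=mr$, with all parameters polynomial in $m$. The two learners then have the same memory, and backward learning increases the ESS by a factor $\Omega(\sqrt m/\log m)$.

The reason is that a stream of tasks can multiply a stored vector by $Q$ without $Q$ being stored. A backward learner keeps a few noisy averages taken near the target and uses the later tasks to denoise them. A forward learner has to summarize $Q$ before it knows which vectors will need denoising.

## 7 Conclusion

The improvement available over component-wise adaptation is determined by the distortion–rate function of the changes, evaluated at the number of stored bits per feature. Within a constant factor, matching the Kalman filter for all covariances requires memory of order $m^2$. Backward learning of one prescribed task needs only nearly linear memory.

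The results concern memory and accuracy, and Algorithm 1 is not computationally efficient because it searches an exponentially large net. The polynomial requirements in (4) and (5) have not been optimized, and $Q$ is assumed constant over time. Theorem 5 leaves open the tradeoff for backward learning when every task is a target.

## Appendix A. Auxiliary results

Let $h$ denote differential entropy, and put $h_0=\frac m2\log(2\pi e)$. We use four known results.

**(F1) Maximum entropy and entropy power** (Cover and Thomas, 2006). For $X\in\mathbb R^m$ and any function $f$,
$$h(X\mid U)\le h_0+\tfrac m2\log\big(\mathbb E|X-f(U)|^2/m\big).$$
If $h(X\mid U)\ge h_0+\frac m2\log a$ and $z\sim N(0,I)$ is independent of $(X,U)$, then
$$h(X+z\mid U)\ge h_0+\tfrac m2\log(1+a).$$
This conditional form follows from the entropy power inequality and the convexity of $\log(1+e^x)$.

**(F2) Geometric Brascamp–Lieb inequality** (Ball, 1989; Barthe, 1998; in entropy form, Carlen and Cordero-Erausquin, 2009). Suppose finitely many orthogonal projections $P_l$ and weights $c_l\ge0$ satisfy $\sum_lc_lP_l=I$. Then every $X$ with finite entropy and finite second moment satisfies $h(X)\le\sum_lc_lh(P_lX)$. Each entropy on the right is taken in the range of $P_l$.

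**(F3) Rotfel'd's inequality** (Rotfel'd, 1969). Let $F$ be concave and nondecreasing on $[0,\infty)$, with $F(0)=0$. For $X,Y\succeq0$,
$$\operatorname{tr}F(X+Y)\le\operatorname{tr}F(X)+\operatorname{tr}F(Y).$$
In particular, $\operatorname{tr}F(Q)\le\sum_iF(q_i)$. By the min-max principle, $\operatorname{tr}F$ is also monotone for $\preceq$, and it does not increase under $X\mapsto PXP$ for an orthogonal projection $P$.

**(F4) Covering a ball** (Rogers, 1963). For $1/2\le s<1$, the unit ball of $\mathbb R^m$ can be covered by $O(m^{5/2}s^{-m})$ balls of radius $s$.

We also need some properties of $\delta$. For $\theta>0$, let
$$F_\theta(x)=\min\{x,\theta\}+\theta\log_+(x/\theta).$$
This function satisfies the hypotheses of (F3).

**Lemma 6.** *For all $\theta>0$ and $\rho\ge0$,*
$$\sum_iF_\theta(q_i)\le\delta(\rho)+2\theta\rho.\tag{6}$$
*Now let $\theta$ be the water level of $\rho>0$, let $\nu=\#\{i:q_i>\theta\}$, and suppose $m\delta(\rho)\ge q_1$. Then*
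$$\frac{q_1}\theta\le m^2,\qquad\nu\ge\frac{\rho}{\log m},\qquad\theta\le\frac{\delta(\rho)}\nu,$$
*and $\delta(\rho+\Delta)\ge\delta(\rho)\,(1-2\Delta\log m/\rho)$ for every $\Delta\ge0$.*

*Proof.* Since $xF_\theta'(x)\le\theta$ and $F_\theta(x)\le x$, we have $F_\theta(q_i)\le q_ie^{-2R_i}+2\theta R_i$ for all $R_i\ge0$. Summing gives (6).

By (3), $\nu\theta\le\delta(\rho)\le m\theta$. Hence $q_1/\theta\le m^2$, and so $\rho\le\nu\log m$. Also by (3), equality holds in (6) at the water level of $\rho$. Comparing with (6) at $\rho+\Delta$ gives $\delta(\rho+\Delta)\ge\delta(\rho)-2\theta\Delta$, which implies the last claim. ∎

## Appendix B. Lower bounds in a Gaussian model

Let $A$ be an $m\times r$ matrix whose columns satisfy $|a_i|^2\le q_i$. The Gaussian model is
$$G_j=g_1+\dots+g_j,\qquad\xi_j=AG_j,\qquad o_j=\xi_j+z_j,\tag{7}$$
where $g_j\sim N(0,I_r)$ and $z_j\sim N(0,I_m)$ are independent. The learner reads $o_j$ in place of $D_j$ and estimates $\xi_j$. Its error is the average of $\mathbb E|\hat\xi_j-\xi_j|^2$.

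Unless stated otherwise, we draw $A$ at random as
$$A=V\Lambda^{1/2}/\sqrt m,\qquad\Lambda=\operatorname{diag}(q_1,\dots,q_r).$$
The columns of $V$ are independent and uniform on the ball of radius $\sqrt m$. By symmetry and Stirling's formula,
$$\mathbb E\,V^\top V\preceq mI,\qquad h(V)\ge rh_0-r\log(2m).\tag{8}$$
A lower bound on the error averaged over $V$ implies the same bound for some fixed $A$.

### B.1 The entropy of a fresh change

**Lemma 7.** *Let $Y$ be a bounded random $m\times p$ matrix whose columns have expected squared norm at most $m$. Suppose that $\mu_1,\dots,\mu_p,\theta>0$ satisfy $\sum_i\min\{\mu_i,\theta\}>2\theta$ and*
$$h(Y\mid U)\ge p\,h_0-\frac m2\sum_i\log_+\frac{\mu_i}\theta .$$
*If $\gamma\sim N(0,I_p)$ is independent of $(Y,U)$, then*
$$h\big(Y\operatorname{diag}(\mu)^{1/2}\gamma\mid U,\gamma\big)\ge h_0+\frac m2\log\Big(\sum_i\min\{\mu_i,\theta\}-2\theta\Big).$$

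*Proof.* Put $c_i=\min\{\mu_i,\theta\}$ and define
$$W=Y\operatorname{diag}\big(\sqrt{\mu_i/c_i}\big),\qquad s=\sum_ic_i\gamma_i^2,\qquad v=s^{-1/2}\big(\sqrt{c_i}\,\gamma_i\big)_{i\le p}.$$
Then $v$ is a unit vector, and the vector in the conclusion is $\sqrt s\,Wv$. By the scaling rule for entropy, the hypothesis says that $h(W\mid U)\ge ph_0$.

By sign symmetry, $\mathbb E\,vv^\top$ is diagonal. Using $1/s=\int_0^\infty e^{-ts}dt$, its diagonal entries are
$$\pi_i=\int_0^\infty\frac{c_i}{1+2tc_i}\prod_l(1+2tc_l)^{-1/2}\,dt.$$
Thus $c_i\ge c_l$ implies $\pi_i\ge\pi_l$. Let $b=1/\max_i\pi_i$. The weights $1-b\pi_i$ are nonnegative, they sum to $p-b$, and they vanish whenever $\mu_i>\theta$. Moreover,
$$I=b\,\mathbb E\,vv^\top+\sum_i(1-b\pi_i)e_ie_i^\top .$$

Apply (F2), conditionally on $U$, to the projections $W\mapsto Wuu^\top$ for the unit vectors $u$ in this decomposition. This gives
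$$h(W\mid U)\le b\,h(Wv\mid U,v)+\sum_i(1-b\pi_i)\,h(We_i\mid U).\tag{9}$$
To justify the continuous average, note that $u\mapsto h(Wu\mid U)$ is bounded on the unit sphere. It is bounded above by (F1), and below by subadditivity and $h(W\mid U)\ge ph_0$. The mean of a bounded finite-dimensional random vector lies in the convex hull of its range. We can therefore replace the law of $v$ by a finitely supported one without changing $\mathbb E\,vv^\top$ or $h(Wv\mid U,v)$.

Every term with nonzero weight in the last sum of (9) has $We_i=Ye_i$, so its entropy is at most $h_0$. Hence $ph_0\le b\,h(Wv\mid U,v)+(p-b)h_0$, that is, $h(Wv\mid U,v)\ge h_0$.

The factor $\sqrt s$ adds $\frac m2\mathbb E\log s\ge-\frac m2\log\mathbb E(1/s)$ to the entropy. Since $1+2tc_l\ge(1+2t\theta)^{c_l/\theta}$,
$$\mathbb E\frac1s=\int_0^\infty\prod_l(1+2tc_l)^{-1/2}dt\le\int_0^\infty(1+2t\theta)^{-\sum_lc_l/(2\theta)}dt=\frac1{\sum_lc_l-2\theta}.\qquad∎$$

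The next lemma shows that this entropy survives when a few other changes are revealed exactly.

**Lemma 8.** *Let the integer $J\ge1$ and the numbers $\theta',\bar d>0$ satisfy*
$$\frac12\sum_{i>J}\log_+\frac{q_i}{\theta'}\ge R+\log(2m),\qquad m\bar d\le\sum_i\min\{q_i,\theta'\}-(J+2)\theta'.\tag{10}$$
*Fix $j$ and $l\le J$. Let $\gamma_1,\dots,\gamma_l$ be i.i.d. $N(0,I_r)$ and independent of $(V,\omega,Z_j,G_j)$. Put*
$$U_l=\big(\omega,Z_j,G_j,AG_j,(\gamma_i,A\gamma_i)_{i<l}\big).$$
*Then $h(A\gamma_l\mid U_l,\gamma_l)\ge h_0+\frac m2\log\bar d$.*

*Proof.* Fix the values of $\omega$, $G_j$, and $\gamma_1,\dots,\gamma_{l-1}$. This does not change the law of $V$. Let $\mathcal F$ be the span of $\Lambda^{1/2}G_j$ and the vectors $\Lambda^{1/2}\gamma_i$ with $i<l$. Its dimension $f$ is at most $J$. The rest of $U_l$ is equivalent to $U=(Z_j,V_{\mathcal F})$, where $V_{\mathcal F}$ is $V$ restricted to $\mathcal F$, written in an orthonormal basis.

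Let $\mu_1\ge\dots\ge\mu_{r-f}$ be the eigenvalues of the compression of $\Lambda$ to $\mathcal F^\perp$. Let the columns of $E$ be corresponding orthonormal eigenvectors, and put $Y=VE$. Interlacing gives $\mu_i\ge q_{i+f}$.

By (8), the columns of $Y$ have expected squared norm at most $m$, and $h(V_{\mathcal F})\le fh_0$. Since $Z_j$ takes at most $2^S$ values and $r\le m$,
$$h(Y\mid U)\ge h(V)-h(V_{\mathcal F})-S\log2\ge(r-f)h_0-m\big(R+\log(2m)\big).$$
By (10), Lemma 7 applies with level $\theta'$, and $\sum_i\min\{\mu_i,\theta'\}-2\theta'\ge m\bar d$.

Up to a translation determined by $(U,\gamma_l)$, the vector $\sqrt m\,A\gamma_l$ equals $Y\operatorname{diag}(\mu)^{1/2}\gamma$. Here $\gamma=\operatorname{diag}(\mu)^{-1/2}E^\top\Lambda^{1/2}\gamma_l$ is standard normal and independent of $(Y,U)$. Lemma 7 gives the claim for the fixed values, and we average over them. ∎

### B.2 The average error

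Let $B$ be the $L\times L$ upper triangular matrix of ones, so that $(B^\top B)_{il}=\min\{i,l\}$. The inverse of $B^\top B$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. The eigenvalues of $B^\top B$ are therefore
$$\beta_l=\Big(2\sin\frac{(2l-1)\pi}{4L+2}\Big)^{-2}\le\frac{(2L+1)^2}{4(2l-1)^2},\qquad l=1,\dots,L.$$

The determinant $\Delta_L=\det(I+xB^\top B)$ satisfies $\Delta_0=1$, $\Delta_1=1+x$, and $\Delta_L=(2+x)\Delta_{L-1}-\Delta_{L-2}$. With $a=1+\alpha(x)$ we have $a+1/a=2+x$, so $\Delta_L=(a^{L+1}+a^{-L})/(a+1)$. Consequently,
$$\sum_{l>J}\beta_l\le\frac{L^2}J,\qquad\prod_{l=1}^L(1+x\beta_l)\ge\frac12\big(1+\alpha(x)\big)^L.\tag{11}$$

**Proposition 9.** *Assume (4) and $\varepsilon\le1/10$. In model (7), every $S$-bit learner has error at least $(1-9\varepsilon)\max\{K,\sqrt{m\delta(R)}\}$ for some $A$. The initial state may depend on $A$.*

*Proof.* **The term $K$.** Take a fixed $A$ with orthogonal columns and $|a_i|^2=q_i$. Let $s_1,\dots,s_k$ be the minimum prediction MSEs along $a_i$ given all past observations. The numbers $1+s_j$ are the innovation variances, so their product is the determinant in (11) with $L=k$ and $x=q_i$. By the arithmetic–geometric mean inequality,
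$$\frac1k\sum_js_j\ge2^{-1/k}(1+\alpha(q_i))-1\ge\alpha(q_i)-\frac{1+\alpha(q_i)}k.$$
Summing over $i$ gives an error of at least $K-(m+K)/k$. This is at least $(1-\varepsilon)K$, because $K\ge\Gamma^{-1/2}$ and $k\ge\Gamma^C$.

**Choice of parameters.** Write $\delta=\delta(R)$. We may now assume $\sqrt{m\delta}>K$. Since $K\ge\sqrt{q_1}$ and $K\ge\delta$, this gives $m\delta>q_1$ and $\delta<m$. Let $\theta$ and $\nu$ be as in Lemma 6 with $\rho=R$, and set
$$J=\lceil\varepsilon^{-2}\rceil,\qquad\theta'=e^{-\varepsilon}\theta,\qquad\bar d=(1-2\varepsilon)\delta/m,\qquad L=\big\lceil\sqrt{J/\bar d}\,\big\rceil.$$
By (4), $\nu\ge R/\log m$ exceeds a large constant times $\varepsilon^{-3}\log m$. Therefore
$$\frac12\sum_{i>J}\log_+\frac{q_i}{\theta'}\ge R-J\log m+\frac{(\nu-J)\varepsilon}2\ge R+\log(2m),$$
$$\sum_i\min\{q_i,\theta'\}-(J+2)\theta'\ge e^{-\varepsilon}\delta-\frac{(J+2)\delta}{\nu}\ge m\bar d .$$
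Thus (10) holds. Also $\Gamma^{-3}/2\le\bar d\le1$, so $L\le\varepsilon k$.

**Upper bound on the entropy of a block.** Let $A$ be random. Fix $j\le k-L$, let $O=[o_{j+1},\dots,o_{j+L}]$, and let $\bar e$ be the average MSE on these $L$ tasks. The estimate $\hat\xi_{j+t}$ is a function of $\omega$, $Z_j$, and $o_{j+1},\dots,o_{j+t-1}$. The chain rule, (F1), and Jensen's inequality give
$$h(O\mid\omega,Z_j)\le Lh_0+\frac{mL}2\log\Big(1+\frac{\bar e}m\Big).\tag{12}$$

**Lower bound on the entropy of a block.** Condition also on $G_j$ and $\xi_j$, which cannot increase the entropy. Subtracting $\xi_j$ from each column of $O$ leaves
$$A[g_{j+1},\dots,g_{j+L}]B+[z_{j+1},\dots,z_{j+L}].$$
Multiply on the right by the orthogonal matrix of right singular vectors of $B$. This preserves entropy, and the columns become
$$\tilde o_l=\sqrt{\beta_l}\,A\gamma_l+\tilde z_l,\qquad l=1,\dots,L.$$
The vectors $\gamma_l,\tilde z_l$ are independent standard normals, and they are independent of $(V,\omega,Z_j,G_j)$.

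Apply the chain rule to these columns. The columns before the $l$-th are functions of $U_l$ and of noise that is independent of $(\tilde o_l,U_l,\gamma_l)$. Hence the $l$-th term is at least $h(\tilde o_l\mid U_l,\gamma_l)$. This is always at least $h_0$. For $l\le J$, Lemma 8 and (F1) improve the bound to $h_0+\frac m2\log(1+\beta_l\bar d)$.

**Comparison.** Combining these bounds with (12) and (11),
$$\log\Big(1+\frac{\bar e}m\Big)\ge\frac1L\sum_{l\le\min\{J,L\}}\log(1+\beta_l\bar d)\ge\log\big(1+\alpha(\bar d)\big)-\frac1L-\frac{\bar dL}J.$$
By the choice of $L$ and $J$, the two subtracted terms sum to at most $3\varepsilon\sqrt{\bar d}$. Hence
$$1+\bar e/m\ge\big(1+\sqrt{\bar d}\big)\big(1-3\varepsilon\sqrt{\bar d}\big).$$
Since $\bar d\le1$, we obtain $\bar e\ge(1-6\varepsilon)m\sqrt{\bar d}\ge(1-8\varepsilon)\sqrt{m\delta}$. Disjoint blocks cover at least a fraction $1-\varepsilon$ of the tasks, which completes the proof. ∎

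### B.3 The error at one task

**Proposition 10.** *For the profile and target in Theorem 5(b), let $S\le mr$. In model (7), every estimate of $\xi_j$ computed from $(Z_j,\omega)$ has MSE at least $\sqrt{mrq}/(4e^3)$ for some $A$.*

*Proof.* Put $d_0=rq/m\le1$ and $L=\lfloor d_0^{-1/2}\rfloor$, so that $L\le\Gamma\le j$. Since $R\le r\log2$ and $r\ge C\log m$, condition (10) holds with $J=1$, $\theta'=q/e^2$, and $\bar d=d_0/(2e^2)$.

Let $X=\xi_j-\xi_{j-L}$, which has the form $\sqrt L\,A\gamma_1$. Lemma 8 at time $j-L$ gives
$$h(X\mid U_1)\ge h_0+\tfrac m2\log(L\bar d).$$
For $O=[o_{j-L+1},\dots,o_j]$, (F1) gives
$$I(X;O\mid U_1)\le h(O\mid U_1)-Lh_0\le\frac m2\sum_{t=1}^L\log(1+td_0)\le\frac m2.$$
The estimate and $\xi_{j-L}$ are both functions of $(U_1,O)$. By (F1), the MSE is at least $mL\bar d/e\ge m\sqrt{d_0}/(4e^3)$. ∎

## Appendix C. Proof of Theorems 1, 4, and 5(b)

**The family.** Put $t=n^{1/100}$, $\kappa=t^4$, and $M_0=4\sqrt{m\log n}$. By (5) and $k\ge\Gamma$, the numbers $k$, $M_0$, and $kM_0\sqrt{mq_1}$ are all at most $t$. For the same reason, the additive errors $O(1/t)$ below are at most $\varepsilon K$. By Gaussian concentration, a standard normal vector of dimension at most $m+1$ has norm greater than $M_0-1$ with probability at most $n^{-4}$.

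Write instances as $x=(x_0,x')\in\mathbb R\times\mathbb R^m$, and labels as $y\in\{-1,1\}$. Let $\mathcal X$ be the ball of radius $M_0$, and let $\varphi$ be the standard normal density conditioned on $\mathcal X$. For each $A$ allowed in (7), define
$$\bar\xi_j=A\sum_{i\le j}g_i\,\mathbf 1\{|g_i|\le M_0\},\qquad\vartheta_j=\frac{(\kappa,\bar\xi_j)}{\sqrt n},$$
$$p_j(x,y)=\varphi(x)\,\frac{1+y\,\vartheta_j^\top x}2,\qquad\Phi(x,y)=yx'.$$
We have $|\bar\xi_j|\le t$ and $|\vartheta_j^\top x|\le2t^5/\sqrt n\le1/2$. So each $p_j$ is a probability density. Since $p_j$ is affine in $\bar\xi_j$, its increments are independent and have mean zero.

Let $\sigma^2=\mathbb E_\varphi x_0^2$, which lies in $[1-2n^{-2},1]$. Then $\mathbb E_{p_j}\Phi\Phi^\top=\sigma^2I$ and $\tau_j^\infty=\sigma^2\bar\xi_j/\sqrt n$. By rotation invariance, $Q=cAA^\top$ for some $c\le1$. Also $n^2\mathbb E|w_j|^4\le\mathbb E|Ag_j|^4\le3(\sum_iq_i)^2$. Every sequence in the family is therefore admissible.

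**Lemma 11.** *Suppose an $S$-bit learner for this family outputs estimates of $\bar\xi_j$ of norm at most $t$. There is an $S$-bit learner for model (7) whose MSE is larger by at most $O(1/t)$, for every $A$ and $j$.*

*Proof.* Under $p_j$, the label $y$ is uniform and independent of $z=yx$, and $z$ has density $\varphi(z)(1+\vartheta_j^\top z)$. Compare this law with $N(\vartheta_j,I)$. On $\mathcal X$, expanding $\exp(\vartheta_j^\top z-|\vartheta_j|^2/2)$ shows that the ratio of the densities is $1+O(t^{10}/n)$. Outside $\mathcal X$, the Gaussian has mass at most $n^{-4}$.

The squared Hellinger distance is thus $O(t^{20}/n^2)$ per sample. Given the sequence $(\bar\xi_j)$, replacing all $n(k+1)$ samples by their Gaussian versions changes their joint law by $O(t^{11}/\sqrt n)=O(t^{-39})$ in total variation.

A Gaussian sample set can be generated from an observation with law $N(\bar\xi_j,I)$, as follows. Prepend an independent $N(\kappa,1)$ coordinate and divide by $\sqrt n$. The result has the law of the sample mean. Draw the $n$ points from their conditional law given that mean, which does not depend on $\vartheta_j$. Finally, draw independent uniform labels and set $x=yz$.

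The new learner applies this procedure to $o_j$, using its seed. It feeds the result to the given learner, extended arbitrarily outside $\mathcal X$. No additional state is needed.

Squared errors relative to $\bar\xi_j$ are at most $4t^2$, so the change of law costs $O(t^{-37})$. The sequences $(\xi_j)$ and $(\bar\xi_j)$ differ with probability at most $kn^{-4}$. Since $\mathbb E|\xi_j|^4\le3t^4$, that event contributes $O(t^2\sqrt k/n^2)$ by Cauchy–Schwarz. ∎

**Proof of Theorems 1 and 5(b).** Let $\Pi$ be the projection onto the ball of radius $t$, which contains $\sqrt n\,\tau_j^\infty=\sigma^2\bar\xi_j$. For any estimate $\hat\tau$,
$$|\Pi(\sqrt n\,\hat\tau)-\bar\xi_j|^2\le n|\hat\tau-\tau_j^\infty|^2+O(1/t).$$
Apply Lemma 11. Theorem 1 now follows from Proposition 9 with $\varepsilon/10$ in place of $\varepsilon$. Theorem 5(b) follows from Proposition 10 and $K\le2r\sqrt q$. ∎

**Proof of Theorem 4.** For a possibly randomized rule, let $f(x)\in[-1,1]$ be its expected output at $x$. Put
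$$c_0=\mathbb E_\varphi|x_0|,\qquad c=\mathbb E_\varphi[f(x)x]/c_0,\qquad u=\vartheta_j/|\vartheta_j|,\qquad\chi=\frac{c_0}{4\kappa\sqrt n}.$$
Rotation invariance gives $|c|\le1$. It also gives $c=v$ when $f(x)=\operatorname{sign}(v^\top x)$ for a unit vector $v$. The error probability of the rule is $(1-c_0\vartheta_j^\top c)/2$, so
$$\text{excess error}=\tfrac12c_0|\vartheta_j|(1-u^\top c).\tag{13}$$

(a) Let $c'$ and $u'$ be the last $m$ coordinates of $c$ and $u$. We have $|c-u|^2\le2(1-u^\top c)$ and $|\vartheta_j|\ge\kappa/\sqrt n$. Hence (13) is at least $\chi|\kappa c'-\kappa u'|^2$. Moreover, $|\kappa u'|\le t$ and
$$|\kappa u'-\bar\xi_j|\le|\bar\xi_j|^3/(2\kappa^2)\le t^{-5}.$$
Thus $\Pi(\kappa c')$, which is computable from the rule, estimates $\bar\xi_j$ with squared error at most $(\text{excess error})/\chi+O(1/t)$. Apply Lemma 11 and Proposition 9 as before.

(b) Put $\hat\xi=\sqrt n\,\hat\tau_j/\sigma^2$ and use the rule $\operatorname{sign}(\kappa x_0+\hat\xi^\top x')$. Then $c$ is the unit vector along $(\kappa,\hat\xi)$, and
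$$|\hat\xi-\bar\xi_j|^2\ge2\,|(\kappa,\hat\xi)|\,|(\kappa,\bar\xi_j)|\,(1-u^\top c)\ge2\kappa\sqrt n\,|\vartheta_j|(1-u^\top c).$$
So (13) is at most $\chi|\hat\xi-\bar\xi_j|^2=\chi\sigma^{-4}n|\hat\tau_j-\tau_j^\infty|^2$. Finally, $\sigma^{-4}\le1+\varepsilon$. ∎

## Appendix D. Proof of Theorem 2

We repeatedly use $\operatorname{tr}Q\le\Gamma^2$ and $K\ge\Gamma^{-1/2}$. By (F3), both $\operatorname{tr}Q$ and $\operatorname{tr}Q^{1/2}$ are at most $K$.

All stored real numbers have magnitude $N^{O(1)}$. We round them to a sufficiently small inverse power of $N$, so each takes $O(\log N)$ bits. The vectors $v_t$ are recomputed exactly from the stored indices whenever they are needed.

### D.1 Multiplying by $Q$

The following lemma uses a lagged product to cancel the sampling noise, as in autocovariance methods for filter tuning (Mehra, 1970).

**Lemma 12.** *Fix a constant $c$. Given a stored vector $u$, a learner with $O(m\log N)$ bits can read $\Gamma^{O(1)}$ new tasks and return a vector within $\Gamma^{-c}|u|+N^{-c}$ of $Qu$. The conditional probability of failure, given the earlier tasks and samples, is at most $\Gamma^{-c}$. The implicit constants depend only on $c$.*

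*Proof.* For a group of four consecutive new tasks, let
$$X=n(\tau_{j+3}-\tau_{j+2})(\tau_{j+4}-\tau_{j+1})^\top.$$
Given the distributions, the four sampling errors are independent and centered, and each has expected squared norm at most $m/n$. The only change common to the two factors is $w_{j+3}$. Hence $X$ has conditional mean $Q$ given the past. Its conditional expected squared Frobenius norm is at most
$$\mathbb E\Big[\big(n|w_{j+3}|^2+2m\big)\big(n|w_{j+2}+w_{j+3}+w_{j+4}|^2+2m\big)\Big]=O(\Gamma^4).$$
The average $\bar X$ over $b$ disjoint groups therefore satisfies $\mathbb E\|\bar X-Q\|_F^2=O(\Gamma^4/b)$. Take $b$ to be a large power of $\Gamma$ and use Markov's inequality.

To accumulate $\bar Xu$, it suffices to store $u$, a running sum, and three sample averages. The rounding errors are amplified by at most $N^{O(1)}$, which accounts for the term $N^{-c}$. ∎

The algorithm uses $\Gamma^{O(1)}$ products, and this number does not depend on $c$. By taking $c$ large, we make the probability that any product fails smaller than any prescribed fixed power of $1/\Gamma$. Until Section D.4, assume that none fails.

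### D.2 Finding a leading direction

Let $Q_t=P_tQP_t$, $\mu_t=\|Q_t\|_{\mathrm{op}}$, and $\zeta=\Gamma^{-20}$. In round $t$ we find a unit vector $u$ in the range $\mathcal H$ of $P_{t-1}$ such that
$$\lambda_t:=u^\top Q_{t-1}u\ge\mu_{t-1}-\zeta.\tag{14}$$

Write $\mu=\mu_{t-1}$ and $\gamma=\zeta/4$. Start in turn from each vector of a fixed orthonormal basis of $\mathcal H$. Iterate $u_{l+1}=y_l/|y_l|$, where $y_l\in\mathcal H$ approximates $Q_{t-1}u_l$ within $\gamma/(3\sqrt m)$. If $y_l=0$, keep $u_l$. The vector $y_l$ is obtained by applying $P_{t-1}$ to the stored output of Lemma 12. Over all runs, retain the iterate with the largest $|y_l|$.

If $\mu\le\zeta$, then (14) is automatic. Otherwise, some starting vector has inner product at least $1/\sqrt m$ with a unit leading eigenvector. As long as $|Q_{t-1}u_l|\le\mu-\gamma$, each iteration multiplies that inner product by at least
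$$\frac{\mu-\gamma/3}{\mu-2\gamma/3}\ge1+\frac{\gamma}{3\Gamma^2}.$$
So within $O(\Gamma^2\gamma^{-1}\log m)$ iterations, some iterate has $|Q_{t-1}u_l|>\mu-\gamma$. The retained vector then has $|Q_{t-1}u|\ge\mu-2\gamma$. It follows that $u^\top Q_{t-1}u\ge|Q_{t-1}u|^2/\mu\ge\mu-\zeta$.

Only $O(1)$ working vectors are stored. By (F4) and $T\le m$, the indices take $Tm\varepsilon/2+O(m\log m)$ nats in total. The choice of $T$ therefore keeps the memory within $mR$ nats, which is $S$ bits.

### D.3 The quality of the basis

Put $s=e^{-\varepsilon/2}$. We claim that every $F$ as in (F3) satisfies
$$\operatorname{tr}F(Q_t)\le\operatorname{tr}F(Q_{t-1})-F(\lambda_t)+F(s^2\lambda_t)+2F(\Gamma^{-9}).\tag{15}$$

Since $|P_{t-1}z-u|\le s<1$, the vector $v_t$ is well defined. The projection $\Pi=I-v_tv_t^\top$ satisfies $|\Pi u|\le s$. Let $b=Q_{t-1}u-\lambda_tu$. Then $b\perp u$, and (14) gives
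$$|b|^2=u^\top Q_{t-1}^2u-\lambda_t^2\le\lambda_t(\mu_{t-1}-\lambda_t)\le\Gamma^{-18}.$$
With $Q'=(I-uu^\top)Q_{t-1}(I-uu^\top)$, we can write
$$Q_{t-1}=\lambda_tuu^\top+Q'+E_+-E_-.$$
Here $E_\pm$ are the positive and negative parts of $bu^\top+ub^\top$. Each has rank at most one and norm $|b|$.

Because $Q_t=\Pi Q_{t-1}\Pi$, (F3) gives
$$\operatorname{tr}F(Q_t)\le F(s^2\lambda_t)+\operatorname{tr}F(Q')+F(|b|).$$
Because $Q'u=0$ and $\lambda_tuu^\top+Q'\preceq Q_{t-1}+E_-$, it also gives
$$F(\lambda_t)+\operatorname{tr}F(Q')\le\operatorname{tr}F(Q_{t-1})+F(|b|).$$
These two inequalities prove (15). Let $x_i=v_i^\top Qv_i$.

**The stored directions.** Sum (15) over $t$ with $F(x)=\sqrt x$. This gives
$$(1-s)\sum_{t\le T}\sqrt{\lambda_t}\le K+2m\Gamma^{-9/2}.$$
For $t\le T$ we have $x_t\le\mu_{t-1}\le\lambda_t+\zeta$. Hence
$$\sum_{t\le T}\sqrt{x_t}=O(K/\varepsilon).\tag{16}$$

**The remaining directions.** If $T=m$ there are none, so assume $T<m$. Put $R'=T\varepsilon/2$, so that $0\le R-R'=O(\log N)$. Let $\lambda_*=\min_t\lambda_t$. Since $\mu_t$ is nonincreasing, (14) gives $\mu_T\le\lambda_*+\zeta$.

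If $\lambda_*=0$, then $\operatorname{tr}Q_T\le m\zeta$. Otherwise, take $\theta=s^2\lambda_*$. Then $F_\theta(\lambda_t)-F_\theta(s^2\lambda_t)=\theta\varepsilon$ for every $t$. Summing (15) and using (F3) and (6),
$$\operatorname{tr}F_\theta(Q_T)\le\sum_iF_\theta(q_i)-2\theta R'+2m\Gamma^{-9}\le\delta(R')+2\Gamma^{-8}.$$
Each eigenvalue $x$ of $Q_T$ is at most $e^\varepsilon\theta+\zeta$, and therefore satisfies $x\le e^\varepsilon F_\theta(x)+\zeta$.

In both cases $\operatorname{tr}Q_T\le e^\varepsilon\delta(R')+O(\Gamma^{-8})$. By Cauchy–Schwarz,
$$\sum_{i>T}\sqrt{x_i}\le\sqrt{m\operatorname{tr}Q_T}\le e^{\varepsilon/2}\sqrt{m\delta(R')}+O(K).$$
If $m\delta(R')<q_1$, the right side is $O(K)$. Otherwise, Lemma 6 and (4) give $\delta(R)\ge(1-\varepsilon/10)\delta(R')$. In either case,
$$\sum_{i>T}\sqrt{x_i}\le(1+\varepsilon)\sqrt{m\delta(R)}+O(K).\tag{17}$$

### D.4 The tracking error

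In step 2, use Lemma 12 to estimate each $x_i$ within $\Gamma^{-4}$. Add $\Gamma^{-4}$ and clip to $[\Gamma^{-4},\Gamma^2]$, obtaining $\hat x_i$. If no product fails, then $x_i\le\hat x_i\le x_i+2\Gamma^{-4}$.

Step 3 runs (2) with $x=\hat x_i$ along $v_i$. Count tasks from the start of step 3, and condition on everything before it. Later changes are independent of that past, and sampling errors are conditionally centered. Before rounding, the normalized MSE $e_j$ along $v_i$ therefore satisfies
$$e_{j+1}\le(1-\eta_j)^2e_j+\eta_j^2+x_i .$$
The numbers $s_j$ in (2) satisfy the same recursion with equality and with $\hat x_i$ in place of $x_i$. Thus $e_j\le\max\{1,x_i/\hat x_i\}\,s_j$.

The function $\psi(s)=s/(1+s)$ is increasing and subadditive, and $\alpha(x)=\psi(\alpha(x))+x$. By induction, $s_j\le\alpha(\hat x_i)+1/j$. If no product fails, the contribution of step 3 to $\mathcal E$ is consequently at most
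$$\sum_i\alpha(\hat x_i)+\frac{m(1+\log k)}k\le\operatorname{tr}Q+\sum_i\sqrt{x_i}+O(1/\Gamma).$$

Three smaller contributions remain.

- If a product fails, the clipping ensures that the conditional error in step 3 is at most a fixed power of $\Gamma$. For $c$ large enough, this event contributes at most $1/\Gamma$.
- Steps 1 and 2 last $\Gamma^{O(1)}$ tasks, each with error $O(m+\operatorname{tr}Q)$. They contribute at most $1/\Gamma$, since $k\ge\Gamma^C$.
- The gains lie in $[0,1]$, so rounding errors in (2) accumulate at most linearly. They also contribute at most $1/\Gamma$.

Together with (16) and (17), these bounds prove the theorem. ∎

## Appendix E. Proof of Theorem 5(a)

Let $\ell=\lceil2\log_2\Gamma\rceil$. For $a=0,\dots,\ell$, the learner stores the average $\bar\tau_a$ of $\tau_j,\dots,\tau_{j+2^a-1}$. This takes $O(m\log^2N)$ bits. The changes and sampling errors are uncorrelated, so
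$$n\,\mathbb E(\bar\tau_a-\tau_j^\infty)(\bar\tau_a-\tau_j^\infty)^\top\preceq2^aQ+2^{-a}I.\tag{18}$$

**An ideal estimate.** Consider
$$\tilde\tau=\bar\tau_0+\sum_{a=1}^\ell(I+4^aQ)^{-1}(\bar\tau_a-\bar\tau_{a-1}).$$
Fix a unit eigenvector of $Q$ with eigenvalue $x$. Put $\rho_0=1$, $\rho_a=(1+4^ax)^{-1}$ for $1\le a\le\ell$, and $\rho_{\ell+1}=0$. Along this eigenvector, $\tilde\tau$ is a convex combination of the $\bar\tau_a$ with weights $\rho_a-\rho_{a+1}$. Each weight is at most $\min\{\rho_a,1-\rho_{a+1}\}$. By Jensen's inequality and (18), the normalized MSE is at most
$$\sum_{a=0}^\ell(\rho_a-\rho_{a+1})(2^ax+2^{-a})\le x+2^{-\ell}+3\sum_{a\ge1}\min\{2^ax,2^{-a}\}\le x+2^{-\ell}+12\sqrt x .$$
Summing over an eigenbasis,
$$n\,\mathbb E|\tilde\tau-\tau_j^\infty|^2\le\operatorname{tr}Q+1/\Gamma+12\operatorname{tr}Q^{1/2}\le14K.$$

**Computing it from later tasks.** Treat the values of $a$ one at a time. Let $y=\bar\tau_a-\bar\tau_{a-1}$ and $H=I+4^aQ$. Then $I\preceq H\preceq bI$ with $b=5\Gamma^6$.

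Start from $z=0$ and repeat the update $z\leftarrow z+(y-Hz)/b$. Obtain $Qz$ from Lemma 12, and after each update project $z$ onto the ball of radius $|y|$. That ball contains $H^{-1}y$, so a successful step satisfies
$$|z_{\mathrm{new}}-H^{-1}y|\le(1-1/b)\,|z-H^{-1}y|+O\big(\Gamma^{-c}|y|+N^{-c}\big).$$

Fix any constant $c'$. After $O(c'b\log\Gamma)$ steps with $c$ large enough, the error is at most $\Gamma^{-c'}|y|+N^{-c'}$, except with conditional probability at most $\Gamma^{-c'}$ given the stored averages. In the exceptional case, the projection keeps the error at most $2|y|+N^{-c'}$.

By (18), $n\mathbb E|y|^2=O(\Gamma^4)$. For $c'$ large enough, the computed estimate therefore satisfies $n\mathbb E|\hat\tau-\tilde\tau|^2\le1/\Gamma\le K$, including the rounding of the stored averages. Hence $n\mathbb E|\hat\tau-\tau_j^\infty|^2\le30K$. The procedure reads $\Gamma^{O(1)}$ tasks and stores $O(\log\Gamma)$ vectors. ∎
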